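# A MÜNTZ CONDITION FOR ESTIMATING A BAND-LIMITED SPECTRAL DENSITY FROM SAMPLES WITH GROWING GAPS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The spectral density estimator of Huang, Hsing and Cressie can be computed for any observation times $t_1<\cdots<t_N$ and any frequency band $[0,\nu]$. We ask what it does when the gaps between the times increase to infinity. The process is stationary and Gaussian, and its spectral density lies in the first-order Sobolev space on the band and vanishes beyond it. Under a mild regularity condition on the gaps, the estimator is consistent for every $\nu$ if $\sum 1/t_n=\infty$; otherwise no estimator is consistent for any $\nu$. When the series diverges and the gaps are a convex, superlinear, regularly varying function of $\log n$, we find the logarithmic asymptotics of the minimax risk at each frequency $\omega<\nu$. The risk is $m^{-2/\pi+o(1)}$ for $\omega>0$ and $m^{-4/\pi+o(1)}$ for $\omega=0$, where $m$ is the largest integer with $\sum_{m\le n\le N^\alpha}1/t_n\ge\pi(\nu-\omega)$ and $\alpha=0.8093\ldots$. The estimator attains these rates without tuning.

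*Key words and phrases:* Aliasing, entire function, minimax risk, non-gridded data, Nyquist frequency, quasi-analyticity.

## 1. Introduction

Let $X=\{X(t),t\in\mathbb R\}$ be a stationary Gaussian process with mean 0 and covariance function
$$R_f(h)=\int_0^\nu\cos(h\omega)f(\omega)\,d\omega ,$$
observed at deterministic times $0<t_1<t_2<\cdots$. Huang, Hsing and Cressie (2011) estimate $f$ by a penalized regression of the products $X(t_i)X(t_j)$ on the lags $t_i-t_j$. Nothing in their algorithm ties $\nu$ to the times. They suggest taking $\nu$ proportional to the average sampling rate, while noting the argument of Eyer and Bartholdi (1999) for a larger value. Their error bounds require each short lag on a grid to be represented by a number of pairs proportional to the sample size.

Here we ask what remains when the gaps $t_n-t_{n-1}$ increase to infinity. The average sampling rate is then zero, and each bounded range of nonzero lags is seen only finitely often. Thus no covariance other than the variance can be estimated by averaging. The regression can still be run, however, and it turns out to succeed for times such as $t_n=n\log n$, however wide the band. For $t_n=n(\log n)^{1.01}$ every method fails, however narrow the band.

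The theory of alias-free sampling concerns stationary random times of positive intensity; see Shapiro and Silverman (1960), Beutler (1970), and Masry (1978). The closest statistical work that we know is that of Srivastava and Sengupta (2010, 2011). They impose a fixed minimum spacing, show that suitable renewal sampling still identifies spectra on any finite band, and take up estimation under that constraint. Among recent methods for irregular data, Kartsioukas, Stoev and Hsing (2023) let the mesh of the design tend to zero, and Geoga and Beckman (2025) control frequencies up to a multiple of the average sampling rate. These results do not cover gaps tending to infinity.

Our tools come from the theory of the logarithmic integral (Koosis (1988, 1992)). The closest analytic result is due to Matsaev and Sodin (2001), who describe the decay of a Fourier transform near the edge of its support by a Legendre transform of a Poisson integral. We use that idea. Their weight is fixed and non-quasi-analytic, whereas ours depends on the sample size, is not monotone, and becomes quasi-analytic in the limit.

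Section 2 gives the estimator and reduces its risk to an extremal problem. Section 3 contains the criterion for consistency, and Section 4 the rates. Section 5 concludes. The proofs are collected in the Appendix.

## 2. Methodology

Let $W_1$ be the space of absolutely continuous real functions on $[0,\nu]$ with square-integrable derivative. The estimator is
$$\hat f_\lambda=\operatorname*{argmin}_{g\in W_1}\Big\{\sum_{1\le i,j\le N}[X(t_i)X(t_j)-R_g(t_i-t_j)]^2+\lambda\int_0^\nu g'(\omega)^2d\omega\Big\}.$$
Up to a rescaling of $\lambda$, this is (2.3)–(2.4) of Huang, Hsing and Cressie (2011) with the first-derivative penalty. The times are not projected onto a grid, and $\lambda>0$ is arbitrary and **fixed** as $N\to\infty$.

Fix $B>0$ and let $\mathcal F=\{f\in W_1:f\ge0,\ \int_0^\nu(f^2+f'^2)\le B^2\}$. Define
$$\hat r_N(\omega)=\sup_{f\in\mathcal F}\mathbb E[\hat f_\lambda(\omega)-f(\omega)]^2,\qquad r_N(\omega)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E[\tilde f-f(\omega)]^2,$$
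where the infimum is over all estimators based on $X(t_1),\ldots,X(t_N)$. Write $d_n=t_n-t_{n-1}$ for $n\ge2$, and put
$$\|g\|_N^2=\sum_{1\le i,j\le N}R_g(t_i-t_j)^2+\lambda\int_0^\nu g'^2,\qquad \epsilon_N(\omega)=\sup\{|g(\omega)|:\|g\|_N\le1\}.$$
The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.

Our starting point is a modulus-of-continuity reduction of the kind used by Donoho and Liu (1991).

**Proposition 1.** *If $d_n\to\infty$, then for all $N$ and $\omega\in[0,\nu]$,*
$$c\,\epsilon_N(\omega)^2\le r_N(\omega)\le\hat r_N(\omega)\le C\epsilon_N(\omega)^2 .$$

The work lies in evaluating $\epsilon_N(\omega)$.

## 3. Consistency

We use the following regularity condition.

(C1) $d_{n+1}/d_n=1+O(n^{-\delta})$ for some $\delta>0$.

**Theorem 2.** *Suppose that $d_n$ is nondecreasing and unbounded, and let $\nu>0$ be arbitrary.*

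(i) *If $\sum1/t_n=\infty$ and* (C1) *holds, then $\sup_{0\le\omega\le\nu}\hat r_N(\omega)\to0$.*

(ii) *If $\sum1/t_n<\infty$, then for each $\omega\in[0,\nu)$ there are $f_0,f_1\in\mathcal F$, infinitely differentiable on $[0,\nu]$, such that $f_0(\omega)\ne f_1(\omega)$ and the two laws of $\{X(t_n),n\ge1\}$ are equivalent. Hence $f(\omega)$ has no consistent estimator.*

For these designs, then, the Nyquist frequency is either infinite or zero, and the series in Müntz's approximation theorem decides which. If $t_n=n(\log n)^p$ for large $n$, with $p>0$, consistent estimation is possible exactly when $p\le1$.

**Remark.** Some condition like (C1) is needed in (i). The gaps $d_n=\log n$ resolve every band. The gaps $d_n=\lceil\log n\rceil$ make all lags integers, and so alias every band with $\nu>\pi$.

## 4. The Mean Squared Error

### 4.1. An effective sample size

We now consider designs near the boundary in Theorem 2.

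(C2) $d_n=D(\log n)$, where $D$ is convex on $[0,\infty)$, $D(0)=0$, and $D(u)>0$ for $u>0$. The function $\ell(u)=D(u)/u$ is slowly varying at infinity and tends to infinity.

Let
$$\alpha=\exp\Big\{\sum_{k\ge2}\frac1k\log\frac k{k-1}-1\Big\}=0.8093\ldots,$$
which is the constant of Alladi and Grinstead (1977). For $\beta>0$, define
$$m_N(\beta)=\max\Big\{m:\sum_{m\le n\le N^\alpha}\frac1{t_n}\ge\pi\beta\Big\}.$$

**Theorem 3.** *Assume* (C2) *and $\sum1/t_n=\infty$. For fixed $\omega$, both $r_N(\omega)$ and $\hat r_N(\omega)$ are of the form*
$$m_N(\nu-\omega)^{-2/\pi+o(1)}\quad\text{if }0<\omega<\nu,\qquad\qquad m_N(\nu)^{-4/\pi+o(1)}\quad\text{if }\omega=0 .$$
*The second expression also gives $\sup_\omega\hat r_N(\omega)$ and the minimax mean integrated squared error over $\mathcal F$. Moreover, $\log r_N(\omega')/\log r_N(\omega)\to\infty$ whenever $0\le\omega<\omega'<\nu$.*

One might expect sparse sampling to lose the high frequencies first, but the last assertion says the opposite. Informally, knowledge of $f$ is continued inward from the edge of the band, and the cost depends on the distance $\nu-\omega$. The constant $\alpha$ accounts for the pairs that are not nearest neighbors.

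### 4.2. Two examples

**Corollary 4.** *Let $d_n=\log n\,\log(e+\log n)$, so that $t_n\sim n\log n\log\log n$. For $0<\omega<\nu$,*
$$\log\frac1{r_N(\omega)}\sim\log\frac1{\hat r_N(\omega)}\sim\frac2\pi(\alpha\log N)^{\exp\{-\pi(\nu-\omega)\}}.$$
*For $\omega=0$ the same holds with $4/\pi$ in place of $2/\pi$.*

Logarithmic gaps lie just outside (C2), and for them the same proof gives polynomial rates.

**Theorem 5.** *Let $d_n=q\log n$, and fix $\nu>0$, $\omega\in[0,\nu)$ and $\varepsilon\in(0,1)$. Put $\gamma=(2\alpha/\pi)e^{-\pi q(\nu-\omega)}$ if $\omega>0$, and $\gamma=(4\alpha/\pi)e^{-\pi q\nu}$ if $\omega=0$. There is a $q_0$ such that, for each $q\ge q_0$ and all sufficiently large $N$,*
$$N^{-(1+\varepsilon)\gamma}\le r_N(\omega)\le\hat r_N(\omega)\le N^{-(1-\varepsilon)\gamma}.$$

## 5. Discussion and Conclusions

For gaps that increase regularly to infinity, the regularized inverse problem gives a consistent estimator of a band-limited spectral density whenever one exists. The bandwidth has no effect on whether estimation is possible, but it has a severe effect on the rate. The rates are too slow to recommend such designs in practice.

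Several questions remain. We have not determined the rate at the endpoint $\omega=\nu$. Theorem 5 gives the exponent for $d_n=q\log n$ only asymptotically in $q$. It would also be of interest to find the analogue of Theorem 2 for spectral densities that decay rapidly without vanishing.

## Appendix

Functions on $[0,\nu]$ are extended evenly to $[-\nu,\nu]$ and by zero beyond, so that $R_g(z)=\frac12\int e^{-iz\omega}g(\omega)d\omega$. The inverse transform is $\check F(\omega)=\pi^{-1}\int F(h)e^{ih\omega}dh$. "Type" means exponential type, $\operatorname{sinc}z=(\sin z)/z$, and
$$Pu(x+iy)=\frac y\pi\int\frac{u(s)\,ds}{(s-x)^2+y^2},\qquad y>0 .$$
Write $h_{k,n}=t_{n+k}-t_n$. For nondecreasing gaps, $kd_{n+1}\le h_{k,n}\le kd_{n+k}$.

We use two classical results. First, if $d_n\to\infty$, then for all finite sequences $(z_j)$,
$$c\sum|z_j|^2\le\int_0^\nu\Big|\sum z_je^{it_j\omega}\Big|^2d\omega\le C\sum|z_j|^2 ;\tag{A.1}$$
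see Ingham (1936) and Haraux (1989). Second, let $F\not\equiv0$ be entire, of type at most $\sigma$, and bounded on $\mathbb R$. Then $\int(1+h^2)^{-1}\log|F(h)|\,dh>-\infty$, and
$$\log|F(x+iy)|\le\sigma y+P(\log|F|)(x+iy),\qquad y>0;\tag{A.2}$$
see Koosis (1988, Chapter III).

**Proof of Proposition 1.** Since $\|g\|_N^2\ge(\int_0^\nu g)^2+\lambda\int_0^\nu g'^2$, the condition $\|g\|_N\le1$ implies
$$|g(\omega)|\le C,\qquad|g(\omega)-g(\omega')|\le C|\omega-\omega'|^{1/2},\qquad\omega,\omega'\in[-\nu,\nu].\tag{A.3}$$
Let $k$ represent evaluation at $\omega$ in the Hilbert space $(W_1,\|\cdot\|_N)$, so that $\|k\|_N=\epsilon_N(\omega)$. The normal equations give $\hat f_\lambda(\omega)=\mathbf X^TH\mathbf X$, where $\mathbf X$ is the data vector and $H_{ij}=R_k(t_i-t_j)$. The bias is therefore $-\lambda\int_0^\nu f'k'$, whose square is at most $\lambda B^2\epsilon_N(\omega)^2$. By (A.1), the covariance matrix $\Sigma_f$ of $\mathbf X$ has operator norm at most $C$. Hence the variance is
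$$2\operatorname{tr}\{(H\Sigma_f)^2\}\le C\operatorname{tr}(H^2)\le C\epsilon_N(\omega)^2 .$$

For the lower bound, let $\|g\|_N\le1$, $f_0\equiv B/(2\sqrt\nu)$, and $f_1=f_0+c_0g$. For a small constant $c_0$, we have $f_1\in\mathcal F$ and $|f_1-f_0|\le f_0/2$. The eigenvalues $\mu_j$ of $\Sigma_{f_0}^{-1/2}(\Sigma_{f_1}-\Sigma_{f_0})\Sigma_{f_0}^{-1/2}$ then lie in $[-1/2,1/2]$. By (A.1), both Kullback–Leibler divergences between the two laws are at most
$$C\sum_j\mu_j^2\le C\sum_{i,j}R_g(t_i-t_j)^2\le C .$$
The two-point bound (Tsybakov (2009, Theorem 2.2)) gives $r_N(\omega)\ge c\,g(\omega)^2$. It also shows that the minimax integrated risk is at least $c\int_0^\nu g^2$. ∎

**Lemma A.1.** *Let $g$ satisfy* (A.3)*, let $J$ be a closed interval of unit length, and let $W>0$. Suppose that $S$ meets every closed subinterval of $J$ of length $1/W$, and that $\sum_{h\in S}R_g(h)^2\le1$. Then $\max_J|R_g|\le CW^{-1/2}\log(2+W)$.*

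**Proof.** We may assume that $W$ is large. Let $p$ be the Taylor polynomial of $R_g$, of degree $r=\lceil\log W\rceil$, at the center of $J$. Since $|R_g^{(j)}|\le C\nu^j$, we have $|R_g-p|\le C/W$ on $J$. Markov's inequality gives $\max_J|p'|\le2r^2\max_J|p|$. Thus $|p|\ge\frac12\max_J|p|$ on a subinterval of length $1/(4r^2)$. This subinterval contains at least $W/(16r^2)$ points of $S$, and at one of them $|R_g|\le4r/\sqrt W$. Hence $\max_J|p|\le8r/\sqrt W+C/W$. ∎

**Proof of Theorem 2.** Since $t_n\le t_1+nd_n$ and $t_{2n}\ge nd_n$, the series $\sum1/t_n$ and $\sum1/(nd_n)$ converge or diverge together.

(i) Suppose that $\sup_\omega\epsilon_N(\omega)\not\to0$. By (A.3) and the Arzelà–Ascoli theorem, some functions $g_N$ with $\|g_N\|_N\le1$ converge uniformly along a subsequence to a function $g\neq0$. Fatou's lemma gives $\sum_nR_g(d_n)^2\le1$.

For $h\ge d_2$, let $n(h)=\max\{n:d_n\le h\}$. By (C1), Lemma A.1 applies to $[h,h+1]$ with $W=c\,n(h)^\delta/(1+h)$. Since $R_g$ is also bounded,
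$$\log|R_g(h)|\le C+\log(1+h)-\frac\delta3\log n(h).$$
But
$$\int_{d_2}^\infty\frac{\log n(h)}{h^2}dh=\sum_{n\ge2}\frac1{d_n}\log\frac n{n-1}=\infty .$$
The logarithmic integral of $R_g$ is therefore $-\infty$. Hence $R_g\equiv0$, a contradiction.

(ii) We use the product construction of Ingham (1934). Put $a_j=2/d_{2^j}$, which is summable by Cauchy condensation. Take $\omega'\in(\omega,\nu)$, and choose $j_0$ so that $\sum_{j\ge j_0}a_j<\min(\omega'-\omega,\nu-\omega')$. Let
$$F(h)=(\cos\omega h-\cos\omega'h)\prod_{j\ge j_0}\operatorname{sinc}(a_jh).$$
The product is the characteristic function of a smooth, even, unimodal density whose support has radius $\sum_{j\ge j_0}a_j$. Thus $F=R_g$ for a smooth $g$ on $[0,\nu]$ with $g(\omega)>0$.

If $h\ge kd_n$, the factor with $j=j_0$ is at most $C/k$ in modulus, and each factor with $j_0<j\le\log_2n$ is at most $1/2$. Hence $|F(h_{k,n})|\le C/(kn)$. As $F(0)=0$, it follows that $\sup_N\|g\|_N<\infty$. After rescaling $g$, the pair $f_0,f_1$ in the proof of Proposition 1 has both divergences bounded uniformly in $N$. Both likelihood-ratio martingales are then uniformly integrable, so the laws of the infinite sequence are equivalent. ∎

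**Proof of Theorem 3.** We first set up notation and prove six lemmas.

Let $U=D^{-1}$, which is concave. Convexity gives $D(su)\ge sD(u)$ for $s\ge1$. By regular variation (Bingham, Goldie and Teugels (1987, Section 1.5)),
$$D(su)/D(u)\to s,\qquad U(su)/U(u)\to s,\qquad u\to\infty,\tag{A.4}$$
uniformly for bounded $s\ge0$. Also $\log D(u)=O(\log u)$ as $u\to\infty$. For $u\ge\log 2$, the one-sided derivatives satisfy $D'(u)\le D(2u)/u\le CD(u)/u$. In particular, (C1) holds with $\delta=1$, and $\int^\infty du/D(u)=\infty$.

Fix $\beta\in(0,\nu]$, and define $L,b,M,A$ by
$$L=\log N,\qquad b=D(L)=d_N,\qquad\int_M^{\alpha L}\frac{du}{D(u)}=\pi\beta,\qquad A=D(M).$$
Then $M\to\infty$. Since $\pi\beta\le\log(L/M)/\ell(M)$, we have $A/L\le\ell(M)e^{-\pi\beta\ell(M)}$. Therefore
$$\log A=o(M),\quad M=o(A),\quad A=o(L),\quad L=o(b),\quad L/b\le M/A.\tag{A.5}$$

Define even functions, vanishing at 0, by
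$$w(h)=U\Big(\frac h{\lceil h/b\rceil}\Big),\qquad\bar w(h)=\min\{U(h),L\},\qquad v=\bar w-w,\qquad h>0 .$$
Then $v=0$ on $[-b,b]$. By concavity, $0\le v\le L/2$ and $w(h)\ge\min\{U(|h|),L/2\}$. By (A.4), $v(bs)/L\to v_\infty(s)\equiv1-s/\lceil s\rceil$ uniformly in $s>1$. Integrating over each interval $(k-1,k]$ gives $\int_1^\infty v_\infty(s)s^{-2}ds=\log(1/\alpha)$. Since also $\int_{\alpha L}^Ldu/D(u)\sim(L/b)\log(1/\alpha)$, we obtain
$$\int_M^L\frac{du}{D(u)}-\int_b^\infty\frac{v(h)}{h^2}dh=\pi\beta+o(M/A).\tag{A.6}$$

**Lemma A.2.** $\log m_N(\beta)\sim M$.

**Proof.** We have
$$0\le nd_n-(t_n-t_1)\le D'(\log n)\sum_{j\le n}\log(n/j)\le Cnd_n/\log n .$$
Hence, for $M/2\le\log m\le2M$,
$$\sum_{m\le n\le N^\alpha}\frac1{t_n}=\int_{\log m}^{\alpha L}\frac{du}{D(u)}+O(1/A).$$
Moving the lower limit from $M$ to $(1\pm\varepsilon)M$ changes the integral by at least $c\varepsilon M/A$, which dominates the error. ∎

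The next lemma replaces the design by the weight $w$.

**Lemma A.3.** (i) *If $\|g\|_{2N}\le1$, then $|R_g(h)|\le C(1+h^2)e^{-w(h)/2}$ on $\mathbb R$.*

(ii) *Let $F$ be a real, even, entire function of type at most $\nu$, with*
$$F(0)=0,\qquad|F(h)|\le(1+h^2)^{-2}e^{-w(h)/2},\quad h\in\mathbb R.\tag{A.7}$$
*Then $F=R_g$ with $g=\check F$, and $\|g\|_N\le C$.*

**Proof.** (i) Fix $h>0$, and write $k=\lceil h/b\rceil$ and $w=w(h)$. Since $R_g$ is bounded, we may assume $b\ge1$, $h\ge2$, and $e^w\ge C_0h^2$ for a large constant $C_0$. Then $k\le2h\le e^w\le N$, so the lags $h_{k,1}\le\cdots\le h_{k,N}$ all occur among the first $2N$ times. Also $h_{k,N}\ge kb\ge h$.

If $h_{k,n}\ge h-1$, then $d_{n+k}\ge(h-1)/k$. By concavity and $w\le U(h)\le Ch$,
$$\log(n+k)\ge(1-1/h)w\ge w-C .$$
For large $C_0$, this forces $n\ge ce^w>1$. In particular $h_{k,1}<h-1$. By (C1), $h_{k,n}\le(1+C/n)h_{k,n-1}$, so these lags cross $[h-1,h]$ in steps of at most $Che^{-w}$. Apply Lemma A.1 with $W=ce^w/h$.

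(ii) By the Paley–Wiener theorem, $g$ is supported in $[-\nu,\nu]$, and (A.7) gives $|g'|\le C$. If $n+k\le N$, then $h_{k,n}\le kb$, so $w(h_{k,n})\ge U(h_{k,n}/k)\ge\log(n+1)$. Since $d_n\ge c\log n$,
$$\sum_{i,j\le N}F(t_i-t_j)^2\le2\sum_{k,n\ge1}\frac1{(n+1)(kd_{n+1})^2}\le C.\qquad∎$$

For an even function $u$, write $u_a(s)=u(\sqrt{s^2+a^2})$. With the convention $\arctan(\tau/0)=\pi/2$, define the continuous function
$$\Psi(\theta,\tau)=\frac1\pi\int_0^\infty\Big\{\arctan\frac\tau{\sqrt{(s^2-\theta^2)_+}}-\frac\tau s\,\mathbb I(s>1)\Big\}ds,\qquad\theta\ge0,\ \tau>0 .$$
Integration by parts gives
$$\psi(\tau)\equiv\Psi(0,\tau)=\tau(1-\log\tau)/\pi .$$
For $\tau=\theta\cos\varphi$ with $0\le\varphi<\pi/2$, it gives
$$\pi\Psi(\theta,\tau)=\tau\log(2/\theta)+\theta\kappa(\varphi),\qquad\kappa(\varphi)\equiv\cos\varphi+\varphi\sin\varphi\ge\max\Big(1,\frac\pi2\sin\varphi\Big).\tag{A.8}$$
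Here we used $\int_\theta^\infty(s^2-\xi^2)^{-1}(s^2-\theta^2)^{-1/2}ds=\varphi/(\xi\tau)$, where $\xi=\theta\sin\varphi$. The inequality follows from $\kappa'\ge0$ and $\cot\varphi\ge\pi/2-\varphi$.

**Lemma A.4.** *Let $a=\theta A$ with $\theta\ge0$ fixed, and let $y=\tau A$. Uniformly for bounded $\tau>0$,*
$$\tfrac12Pw_a(iy)=\beta y+M\Psi(\theta,\tau)+o(M).$$

**Proof.** Since $\bar w(h)=\int_0^L\mathbb I(|h|>D(u))du$,
$$\tfrac12P\bar w_a(iy)=\frac1\pi\int_0^L\arctan\frac y{\sqrt{(D(u)^2-a^2)_+}}\,du .$$
Subtract $(y/\pi)\int_M^Ldu/D(u)$ and substitute $u=Ms$. We have $D(Ms)/A\to s$, and $D(Ms)/A\ge s$ for $s\ge1$. The resulting integrand is thus bounded by $C\min(1,s^{-3})$. By dominated convergence, the difference is $M\Psi(\theta,\tau)+o(M)$, uniformly in $\tau$.

Since $a,y=o(b)$ and $yL/b=O(M)$,
$$\tfrac12Pv_a(iy)=\frac y\pi\int_b^\infty\frac{v(h)\,h\,dh}{(h^2-a^2+y^2)\sqrt{h^2-a^2}}=\frac y\pi\int_b^\infty\frac{v(h)}{h^2}dh+o(M).\tag{A.9}$$
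Now use (A.6). ∎

**Lemma A.5.** *Let $F$ be entire of type at most $\sigma$, and suppose that*
$$|F(h)|\le C\min\{(1+h^2)e^{-w(h)/2},\ e^{2A}(1+h^2)^{-1}\},\qquad h\in\mathbb R .$$
*The following bounds hold uniformly in $F$ and $\omega\in\mathbb R$.*

(i) *For fixed $\tau>0$, $\ \log|\check F(\omega)|\le(\sigma-\beta-\omega)\tau A-M\psi(\tau)+o(M)$.*

(ii) *If $F$ is even and $\sigma=\beta+o(M/A)$, then $\log|\check F(\omega)|\le-2M/\pi+o(M)$.*

**Proof.** (i) Let $y=\tau A$ and $z=x+iy$. The Poisson integral of $\log(1+h^2)$ is $2\log|z+i|$, so (A.2) gives
$$e^{-\sigma y}|F(z)|\le C\min\{|z+i|^2e^{-Pw(z)/2},\ e^{2A}|z+i|^{-2}\}.$$
The second bound holds at every height and justifies a shift of contour. This yields $|\check F(\omega)|\le e^{-\omega y}\int|F(x+iy)|dx$.

Put $K=\beta\tau+3$, $x_1=D(16KA)$ and $x_2=e^{KA}$. Then $x_1/b\le16KA/L\to0$ and $\log x_1=o(M)$. We integrate $e^{-\sigma y}|F(z)|$ over three ranges.

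The range $|x|>x_2$ contributes at most $Ce^{2A}/x_2=Ce^{-\beta y-A}$.

For $x_1<|x|\le x_2$, we have $Pw(z)\ge\frac12\inf_{h\ge x_1}w(h)\ge8KA$. This range contributes at most $Cx_2^3e^{-4KA}\le Ce^{-\beta y-A}$.

For $|x|\le x_1$, we have $P\bar w(z)\ge P\bar w(iy)$, because $\bar w$ is even and nondecreasing in $|h|$. Also $Pv(z)=(1+o(1))Pv(iy)$, because $v$ vanishes on $[-b,b]$, and $Pv(iy)=O(M)$. By Lemma A.4 with $\theta=0$, this range contributes at most $\exp\{-\beta y-M\psi(\tau)+o(M)\}$. Since $M=o(A)$, this bound dominates the other two.

(ii) We bound $\int|F|$. Let $a=2A$. The function $G(z)=F(\sqrt{z^2+a^2})$ is entire, of type at most $\sigma$, and bounded on $\mathbb R$. Moreover $F(a\sin\varphi)=G(ia\cos\varphi)$. By (A.2), Lemma A.4 and (A.8),
$$\log|F(a\sin\varphi)|\le-2M\kappa(\varphi)/\pi+o(M)\le-2M/\pi+o(M).$$
For $a\le|h|\le x_1$, we have $w(h)\ge U(a)\sim2M$, so $|F(h)|\le e^{-M+o(M)}$. The range $|h|>x_1$ contributes $O(e^{-A})$, as in (i). ∎

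For the lower bounds we must construct entire functions. Write
$$\Delta_tQ(x)=Q(x+t)+Q(x-t)-2Q(x),\qquad\Lambda Q(x)=\frac1\pi\int_0^\infty\frac{\Delta_tQ(x)}{t^2}dt .$$
The next lemma is the zero-placement device from the theory of Beurling and Malliavin (1962); see Koosis (1992, Chapter X). We include a proof because we need uniform constants.

**Lemma A.6.** *Let $Q\ge0$ be even, 1-Lipschitz, and constant outside a bounded set, with $\Delta_tQ(x)/t^2$ bounded above. Suppose that $\Lambda Q\le\sigma$, where $0<\sigma\le\nu+1$. There is a real, even, entire $G$ of type at most $\sigma$, with $G(iy)$ positive and increasing for $y\ge0$, such that*
$$\log|G(x)|\le-Q(x)+C\log(2+|x|+Q(x)),\qquad x\in\mathbb R,$$
$$|\log G(iy)-\sigma y+PQ(iy)|\le C\log(2+y),\qquad y\ge1 .$$
*Here $C$ depends only on $\nu$.*

**Proof.** Convolving with a smooth even density on $[-1,1]$ changes $Q$ by at most 1 and preserves the hypotheses. We may thus take $Q$ to be smooth.

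The function $u(x+iy)=\sigma|y|-PQ(x+i|y|)$ is continuous, and harmonic off $\mathbb R$. Its Riesz measure has the bounded density $\varrho=(\sigma-\Lambda Q)/\pi\ge0$ on $\mathbb R$. The difference $u(z)-\int_0^\infty\log|1-z^2/t^2|\varrho(t)dt$ is harmonic, even, and bounded below by $-O(1+|z|)$. It is therefore constant.

Let $n(t)=\int_0^t\varrho$, which tends to infinity. Let $s_j$ be the first point at which $n=j$, and set $G(z)=c_1\prod_{j\ge1}(1-z^2/s_j^2)$. With $\{n\}$ denoting the fractional part, integration by parts shows that, for a suitable $c_1>0$,
$$\log|G(z)|-u(z)=\int_0^\infty\{n(t)\}\Big[\operatorname{Re}\Big(\frac1{t-z}+\frac1{t+z}\Big)-\frac2t\,\mathbb I(t>1)\Big]dt .$$
Suppose that $|\operatorname{Im}z|\ge1$. The range $t\le2|z|$ contributes $O(\log(2+|z|))$, and beyond it the bracket is $O(|z|^2/t^3)$. Both constants are absolute. This proves the second inequality.

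Since $|G(x+iy)|$ increases with $|y|$, it also proves the bound on the type. The first inequality follows from $|G(x)|\le|G(x+i)|$ and
$$PQ(x+i)\ge Q(x)-\frac1\pi\int\frac{\min(|t|,Q(x))}{1+t^2}dt\ge Q(x)-C\log(2+Q(x)).\qquad∎$$

**Lemma A.7.** *Fix $\theta\in(0,3]$ and $\eta\in(0,1)$, and put*
$$a=\theta A,\qquad\sigma=\beta+\frac M{\pi A}\{\log(2/\theta)+3\eta\}.$$
*For large $N$ there is a real, even, entire $F$ of type at most $\sigma$ that satisfies* (A.7) *and the following, with $C$ an absolute constant.*

(i) *$F\ge0$ on $[-a,a]$, and $\log F\ge-(\theta/\pi+C\eta)M$ on $[1,2]$.*

(ii) *For $1\le\tau\le2$ and $\tau'=\sqrt{\tau^2+\theta^2}$,*
$$\log|F(i\tau A)|\ge(\sigma-\beta)\tau'A-M\{\Psi(\theta,\tau')+C\eta\}.$$

**Proof.** *Step 1: a regular majorant of the weight.* Choose a smooth $\chi$ with compact support in $(1,\infty)\setminus\mathbb N$ such that $0\le\chi\le(1-\eta/2)v_\infty$ and $\int_1^\infty(v_\infty-\chi)s^{-2}ds<\eta$. Put $\zeta(h)=L\chi(|h|/b)$. For large $N$,
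$$0\le\zeta\le v,\qquad\int_b^\infty\frac{v(h)-\zeta(h)}{h^2}dh\le\frac{\eta M}A.\tag{A.10}$$
Let $Q=(\bar w_a-\zeta_a)/2\ge w_a/2$. This function is constant outside a bounded set, and its Lipschitz constant is at most $U(a)/a+O(L/b)=o(1)$.

*Step 2: $\Lambda Q\le\sigma'\equiv\sigma-\eta M/(\pi A)$.* Write $\bar w_a(s)=\phi(s^2)$. Then $\phi$ is concave and nondecreasing, with values in $[0,L]$ and a finite slope at 0. Hence
$$\Delta_t\bar w_a(x)\le2\{\phi(x^2+t^2)-\phi(x^2)\}\le2\min\{\phi(t^2)-\phi(0),\ Lt^2/x^2,\ L\}.$$
Thus $\Delta_tQ/t^2$ is bounded above, and
$$\Lambda\bar w_a(x)\le\min\{\Lambda\bar w_a(0),\ 4L/(\pi|x|)\}.$$
Also $\zeta_a=O(L)$ and $\zeta_a''=O(L/b^2)$, so $\Lambda\zeta_a=O(L/b)$. For $|x|>b/2$ we get $\Lambda Q(x)\le O(L/b)<\sigma'$.

Now let $|x|\le b/2$. Then $\zeta_a$ vanishes near $x$, so
$$\frac\pi2\Lambda\zeta_a(x)=\int_0^\infty\zeta_a(s)\frac{(s-x)^{-2}+(s+x)^{-2}}2ds\ge\int_0^\infty\frac{\zeta_a(s)}{s^2}ds\ge\int_b^\infty\frac{\zeta(h)}{h^2}dh .$$
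The function $(s^2-1)^{-1/2}-s^{-1}$ decreases on $(1,\infty)$ and has integral $\log2$. Since $D(sU(a))\ge sa$ for $s\ge1$, and $U(a)\sim\theta M$,
$$\begin{aligned}\frac\pi2\Lambda\bar w_a(0)=\int_{U(a)}^L\frac{du}{\sqrt{D(u)^2-a^2}}&\le\int_{U(a)}^L\frac{du}{D(u)}+\frac{U(a)}a\log2\\&=\int_M^L\frac{du}{D(u)}+\frac MA\{\log(2/\theta)+o(1)\}.\end{aligned}$$
With (A.6) and (A.10), these bounds give
$$\pi\Lambda Q(x)\le\pi\beta+(M/A)\{\log(2/\theta)+\eta+o(1)\}\le\pi\sigma'.$$

*Step 3: the function $F$.* Apply Lemma A.6 to $Q$ and $\sigma'$. For real $s$ and $h=\sqrt{s^2+a^2}$, we have $w(h)/2\le Q(s)\le h$. Hence $|G(s)|\le(2+h)^{C_1}e^{-w(h)/2}$, where $C_1$ depends only on $\nu$. By Lemma A.4, (A.10), and the calculation (A.9) applied to $v-\zeta$,
$$\log G(i\tau A)=(\sigma-\beta)\tau A-M\Psi(\theta,\tau)+O(\eta M),\qquad1/A\le\tau\le4,\tag{A.11}$$
with an absolute constant once $N$ is large. Take an even integer $p\ge C_1+6$, and let
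$$F_0(z)=z^2\operatorname{sinc}^p(z/A)\,G\big(\sqrt{z^2-a^2}\big).$$
Its type is at most $\sigma'+p/A\le\sigma$. For real $|h|\ge a$, we have $|F_0(h)|\le CA^ph^{-4}e^{-w(h)/2}$.

For $h=a\sin\varphi$ with $a\cos\varphi\ge1$, (A.8) and (A.11) give
$$\log G(ia\cos\varphi)=-\theta M\kappa(\varphi)/\pi+O(\eta M)\le-w(h)/2+O(\eta M),\tag{A.12}$$
because $w(h)=\theta M\sin\varphi+o(M)$. By monotonicity of $G(iy)$, the upper bound persists when $a\cos\varphi<1$.

Since $\log A=o(M)$, the function $F=e^{-C\eta M}F_0$ satisfies (A.7) for a suitable absolute $C$. Part (i) follows from the positivity of $G(iy)$ and the equality in (A.12) with $\varphi\to0$. Part (ii) follows from (A.11) at $\tau'$. ∎

We now complete the proof of Theorem 3. Take $\beta=\nu-\omega$. By Proposition 1 and Lemma A.2, the pointwise assertions amount to
$$\log\epsilon_N(\omega)\sim-M/\pi\quad(0<\omega<\nu),\qquad\log\epsilon_N(0)\sim-2M/\pi.\tag{A.13}$$

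*Upper bounds.* Let $\|g\|_{2N}\le1$, and put $F(z)=R_g(z)\operatorname{sinc}^2(e^{-A}z)$. By Lemma A.3(i), Lemma A.5 applies with $\sigma=\nu+2e^{-A}$. The function $\check F$ is the convolution of $g$ with a probability density on $[-2e^{-A},2e^{-A}]$. Thus (A.3) gives $|g-\check F|\le Ce^{-A/2}$ on $[0,\nu-2e^{-A}]$.

For $\omega>0$, Lemma A.5(i) with $\tau=1$ yields $|g(\omega)|\le e^{-M/\pi+o(M)}$. For $\beta=\nu$, Lemma A.5(ii) and (A.3) yield $\max|g|\le e^{-2M/\pi+o(M)}$.

These are bounds on $\epsilon_{2N}$. They carry over to all sample sizes because $\epsilon_N$ is nonincreasing in $N$ and $0\le dM/dL\le1$. The uniform bound also controls $\sup_\omega\hat r_N(\omega)$ and the integrated risk.

*Lower bound for $\omega=0$.* In Lemma A.7 take $\eta$ small and $\theta=2e^{3\eta}$, so that $\sigma=\nu$. By Lemma A.3(ii), $g=\check F$ has $\|g\|_N\le C$. By Lemma A.7(i) and (A.7),
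$$\pi g(0)=\int F\ge e^{-(\theta/\pi+C\eta)M}-Ce^{-U(a)/2}.$$
The last term is negligible, since $U(a)/2\sim\theta M/2$. Letting $\eta\to0$ gives the required bound. Since $\int_0^\nu g^2\ge F(1)^2/\nu$, the same function gives the lower bound for the integrated risk.

*Lower bound for $\omega>0$.* We locate a large value of $\check F$ by exponential tilting, and then translate it to $\omega$. Fix a small $\rho>0$, and put $\tau=1+\rho$ and $y=\tau A$. In Lemma A.7 take $\theta<2$, so that $\sigma>\beta$, and take $\theta$ and $\eta$ so small that
$$\log|F(iy)|\ge(\sigma-\beta)y-M\{\psi(\tau)+\rho^3\}.$$
Let $g=\check F$, let $\omega_*\in[0,\sigma]$ maximize $e^{yx}|g(x)|$, and write $\sigma-\beta-\omega_*=\xi M/A$. Since $F(iy)=\int_0^\sigma\cosh(yx)g(x)dx$, we have $|F(iy)|\le\sigma e^{y\omega_*}|g(\omega_*)|$. Together with Lemma A.5(i), this gives, for large $N$,
$$\xi\tau-\psi(\tau)-2\rho^3\le M^{-1}\log|g(\omega_*)|\le\xi\tau_1-\psi(\tau_1)+\rho^3,\qquad\tau_1\in\{1,1+2\rho\}.$$
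Now $\pi\psi(1+x)=1-x^2/2+O(x^3)$. The choice $\tau_1=1$ therefore gives $\xi<0$, and the choice $\tau_1=1+2\rho$ gives $\xi\ge-\rho$. Consequently $\omega_*\to0$ and
$$|g(\omega_*)|\ge e^{-(1/\pi+2\rho)M}.$$

Put $s=\omega-\omega_*>0$ and $F_1(z)=F(z)\cos(sz)$. This function satisfies (A.7), and its type is at most $\sigma+s=\nu+\xi M/A<\nu$. Thus $g_1=\check F_1$ has $\|g_1\|_N\le C$. By the choice of $\omega_*$,
$$2|g_1(\omega)|=|g(\omega_*)+g(\omega_*+2s)|\ge(1-e^{-2sy})|g(\omega_*)| .$$
Letting $N\to\infty$ and then $\rho\to0$ proves (A.13).

Finally, let $M'$ correspond to $\beta'<\beta$. Then
$$\pi(\beta-\beta')=\int_M^{M'}\frac{du}{D(u)}\le\frac{\log(M'/M)}{\ell(M)},$$
so $M'/M\to\infty$. This is the last assertion of the theorem. ∎

**Proof of Corollary 4.** The function $D(u)=u\log(e+u)$ satisfies (C2), and $\sum1/t_n=\infty$. The equation for $M$ reads
$$\pi\beta=\log\log(\alpha L)-\log\log M+O(1/M).$$
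Hence $M\sim(\alpha L)^{\exp(-\pi\beta)}$. Apply (A.13) and Proposition 1. ∎

**Proof of Theorem 5.** The proof of (A.13) used the assumption $\ell\to\infty$ only through (A.5). For $D(u)=qu$, the limits in (A.4) are identities, and
$$M=\alpha e^{-\pi q\beta}L,\qquad M/A=L/b=1/q,\qquad A/L=q\alpha e^{-\pi q\beta}.$$
Thus (A.5) holds when each limit is read as $N\to\infty$ followed by $q\to\infty$. The constants in Proposition 1 and Lemma A.3 may depend on $q$, but they enter the final bounds only as factors $e^{o(M)}$. The proof of (A.13) therefore applies in this iterated limit. Since $\gamma\log N$ equals $2M/\pi$ for $\omega>0$ and $4M/\pi$ for $\omega=0$, the theorem follows. ∎
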